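# Nearly Linear Convex Hull Formulations for a Single Activity with Start-Time Dependent Variable Costs

Claude

*Autonomous unpublished manuscript*

We study the single-activity sets in the strategic planning model of Luedtke and Nemhauser, where the period in which an activity starts fixes its unit cost for a horizon of $T$ periods. The known convex hull descriptions use either $\Theta(T^2)$ variables or exponentially many inequalities. For arbitrary nonnegative real costs, we give an exact linear formulation of size $O(T\log^2T)$ for the convex hull of the bilinear model. If the costs are nonincreasing in time, the size is $O(T\log T)$, which is optimal up to a constant factor whenever the costs are also distinct. In contrast, the convex hull of the lot-sizing inspired linearization needs at least $T(T+1)/2$ inequalities in any extended formulation, and $T^2/2+O(T\log^2T)$ suffice. We also reduce the time for separating over this second hull from $O(T^2)$ to $O(T\log T)$.

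*Subject classifications:* integer programming: theory, extended formulations; facilities/equipment planning: technology.

## 1. Introduction

We consider a planning model in which an activity, such as production at a site, can begin only after technology has been installed for it. The installation period determines the unit cost of the activity in all later periods. Luedtke and Nemhauser (2009) introduced this model for the development of oil fields and sought formulations of a single activity that are both strong and small. They gave an integral extended formulation with $\Theta(T^2)$ variables. They then described, by exponentially many inequalities, the convex hulls of two sets with $O(T)$ variables: a lot-sizing inspired set $F^{\mathrm{LS}}$ and a bilinear set $F^{\mathrm{BL}}$. Both families can be separated in $O(T^2)$ time. For a third set, the epigraph $E$ of the concave cost function, they gave a separation linear program of quadratic size.

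These sets are unions of polyhedra, and the general construction of Balas (1998) also gives quadratic size for them. Later work develops ideal formulations without copies of the variables (Vielma 2019, Anderson et al. 2020), hulls of bilinear terms over network polytopes (Khademnia and Davarnia 2023), and envelopes of minima of submodular functions (Wu et al. 2026). Conforti et al. (2020) show that, for some pairs of polytopes, a linear number of additional variables cannot be avoided in a formulation of polynomial size. We know of no earlier subquadratic formulation, and no superlinear lower bound, for the hulls studied here.

Our main contribution is a formulation of $\operatorname{conv}(F^{\mathrm{BL}})$, and hence of $\operatorname{conv}(E)$, of size $O(T\log T)$ for nonincreasing nonnegative costs. This is the case of improving technology that motivates the model. For nonnegative costs in any order, the size is $O(T\log^2T)$. Apart from the cost row, the formulation depends only on the order of the costs. Used for every activity of a planning problem, it gives the same linear programming bound as the quadratic formulation, with no cutting planes. We prove that $T\log T$ is the right order for every strictly decreasing cost vector, and that no subquadratic formulation exists for $\operatorname{conv}(F^{\mathrm{LS}})$.

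We use several known techniques. Relaxed sorting networks and the face-counting bound are due to Goemans (2015). Kaibel and Pashkovich (2011) apply such networks to a variable output vector. The rectangle covering bound is due to Yannakakis (1991), and we apply it by counting selected entries, as Kaibel and Weltge (2015) do. Sorting deals with the symmetry among operating periods, but the start periods have unrelated costs. For these we construct a system that folds a grid onto itself at every scale. Distant parts of the grid share variables, and the resulting error is absorbed where the slack is large. Kwan et al. (2022) use a related principle for low-dimensional polytopes.

Section 2 defines the sets, and §3 develops the formulation. Lower bounds are proved in §4, and separation is treated in §5. We close with some remarks in §6.

## 2. Problem Definition

Let $T\ge2$, $[t]=\{1,\dots,t\}$, and $\mathcal T=[T]$. We write $v(S)=\sum_{t\in S}v_t$ and $(\cdot)^+=\max\{\cdot,0\}$, and $e_s$ denotes a unit vector. The variable $x_t$ is the activity level in period $t$. If $y_s=1$, the activity starts in period $s$, with fixed cost $f_s\ge0$ and unit cost $c_s\ge0$. The capacity $M>0$ is the same in all periods, and we scale it to $1$. The basic constraints are

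$$x_t\le y([t])\quad\forall t\in\mathcal T,\qquad y(\mathcal T)\le1,\qquad x,y\ge0.\tag{1}$$

The bilinear set is

$$F^{\mathrm{BL}}=\Big\{(\mu,x,y):\ (1),\ y\in\{0,1\}^T,\ \mu\ge\sum_{s=1}^Tc_sy_s\sum_{t=s}^Tx_t\Big\}.$$

The set $E$ is its image under the linear map $(\mu,x,y)\mapsto(\mu+f^\top y,x)$.

The linearization has a variable $z_s$ for the amount charged at unit cost $c_s$, with

$$0\le z_s\le(T-s+1)y_s\quad\forall s\in\mathcal T.\tag{2}$$

The set $F^{\mathrm{LS}}$ consists of all $(x,y,z)$ with $y$ binary that satisfy (1), (2), and $z([t])\ge x([t])$ for all $t$. Thus a nonzero point has $y=e_s$ for some $s$, a vector $x\in[0,1]^T$ that vanishes before $s$, and $z=z_se_s$ with $x(\mathcal T)\le z_s\le T-s+1$.

**Theorem 1** (Luedtke and Nemhauser 2009, Theorem 2). *$\operatorname{conv}(F^{\mathrm{LS}})$ is described by (1), (2), and*

$$x(S)\le z(L)+\sum_{t\in S}y([t]\setminus L)\quad\forall S,L\subseteq\mathcal T.\tag{3}$$

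For a fixed $L$, the inequalities (3) are together equivalent to

$$z(L)\ge\sum_{t\in\mathcal T}\big(x_t-y([t]\setminus L)\big)^+.\tag{4}$$

An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. Its *size* is the total number of variables, constraints, and nonzero coefficients. Our lower bounds apply to the number of inequalities alone. When counting size, we write nested sums such as $y([t])$ recursively, with one new variable for each sum.

## 3. Mixed-Integer Linear Formulations

A *ranking* is a permutation $\pi$ of $\mathcal T$. A cost vector $c$ *respects* $\pi$ if $c_{\pi(1)}\ge\dots\ge c_{\pi(T)}\ge0$. Let $L_i=\{\pi(1),\dots,\pi(i)\}$ and

$$P^\pi=\{(x,y,z):\ (1),\ (2),\text{ and (4) for }L=L_1,\dots,L_T\}.$$

Because $L_T=\mathcal T$, the points of $P^\pi$ with binary $y$ are exactly the points of $F^{\mathrm{LS}}$.

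Cut the horizon after every period $t$ for which $t+1$ precedes $t$ in $\pi$. We call the resulting intervals *runs* and denote their number by $\rho$. If we rank by decreasing cost and break ties by time, then $\rho-1$ is the number of periods $t$ with $c_{t+1}>c_t$. In particular, $\rho=1$ for nonincreasing costs.

**Theorem 2.** *Let $\pi$ be a ranking with $\rho$ runs.*

*(i) For every $c$ that respects $\pi$,*

$$\operatorname{conv}(F^{\mathrm{BL}})=\{(\mu,x,y):\ (x,y,z)\in P^\pi\text{ and }\mu\ge c^\top z\text{ for some }z\}.$$

*(ii) $P^\pi$ has an extended formulation of size $O(T\log T\,\log2\rho)$, with integer coefficients of magnitude $O(T)$.*

*Hence, for every $c\ge0$, both $\operatorname{conv}(F^{\mathrm{BL}})$ and $\operatorname{conv}(E)$ have extended formulations of size $O(T\log^2T)$. If $c$ is also nonincreasing, the size is $O(T\log T)$.*

We prove (i) in §3.1. Sections 3.2 and 3.3 construct the component from which §3.4 assembles the formulation in (ii).

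### 3.1. Charging the Cheapest Periods First

**Lemma 1.** *If $(x,y)$ satisfies (1), there are numbers $w_{st}\in[0,y_s]$, for $s\le t$, such that $\sum_{s\le t}w_{st}=x_t$ and*

$$\sum_{s\in L_i\cap[t]}w_{st}=\big(x_t-y([t]\setminus L_i)\big)^+\quad\forall i,t\in\mathcal T.$$

**Proof.** For each $t$, visit the periods $s\in[t]$ in the reverse order of $\pi$. Assign to each as much as possible of what remains of $x_t$, up to $y_s$. By (1), all of $x_t$ is assigned. The periods in $L_i$ are visited last, so they receive exactly the excess over $y([t]\setminus L_i)$. □

**Proof of Theorem 2(i).** For $(\mu,x,y)\in F^{\mathrm{BL}}$, put $z_s=y_sx(\mathcal T)$. Then $(x,y,z)\in F^{\mathrm{LS}}\subseteq P^\pi$ and $\mu\ge c^\top z$. Convexity gives one inclusion.

Conversely, let $(x,y,z)\in P^\pi$ and $\mu\ge c^\top z$. Take $w$ from Lemma 1, set $w_{st}=0$ for $t<s$, and let $z'_s=\sum_tw_{st}$. By (4), $z(L_i)\ge z'(L_i)$ for all $i$. Since $c$ is a nonnegative combination of the incidence vectors of the sets $L_i$, we have $\mu\ge c^\top z'$.

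For each $s$ with $y_s>0$, the point $(c_sz'_s/y_s,\ w_{s\cdot}/y_s,\ e_s)$ lies in $F^{\mathrm{BL}}$. Combining these points with weights $y_s$, and the origin with weight $1-y(\mathcal T)$, gives $(c^\top z',x,y)$. The hull is closed under increasing $\mu$, so it contains $(\mu,x,y)$. □

### 3.2. Folding a Grid

Let $n$ be a power of two and $G=\{0,\dots,n-1\}^2$. A point $(s,k)$ lies in *column* $s$ and *row* $k$. The *profile* of $W\in\mathbb R_+^G$ is the triple $(a,b,r)$ given by

$$a_s=\sum_kW(s,k),\qquad b_s=\sum_kkW(s,k),\qquad r_k=\sum_sW(s,k).$$

One may think of $s$ as the rank of the start period and of $k$ as the number of active periods. The next result replaces the $n^2$ variables $W$ by a much smaller system that retains the inequalities we need.

**Theorem 3.** *There is a linear system $Q_n$ in $(a,b,r)$ and auxiliary variables, of size $O(n\log2n)$ and with integer coefficients of magnitude at most $n$, with the following properties. The profile of every $W\in\mathbb R_+^G$ extends to a solution. Every solution satisfies $r\ge0$ and*

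$$\sum_k\min\{k,j\}\,r_k\le\sum_{s<i}b_s+j\sum_{s\ge i}a_s\quad\forall(i,j)\in G.\tag{5}$$

We first describe $Q_n$. For $h\in\{1,2,4,\dots,n\}$, an *$h$-block* is the set of integer points in a square $[\ell h,(\ell+1)h)\times[mh,(m+1)h)$, where $\ell,m\in\mathbb Z$. Inside a block we use local coordinates $(\sigma,\kappa)\in\{0,\dots,h-1\}^2$. Put

$$\tau_h=(-2h,\,4h).$$

Two $h$-blocks are in the same *class* if they differ by an integer multiple of $\tau_{2h}=2\tau_h$. The class is determined by $\ell\bmod4$ and $m+2\ell$. Hence at most $12n/h$ classes have a member in $G$.

Each such class $C$ has variables $a^C,b^C,r^C\in\mathbb R^h_+$, subject to

$$b^C_\sigma\le(h-1)a^C_\sigma\quad\forall\sigma,\qquad\sum_\kappa r^C_\kappa=\sum_\sigma a^C_\sigma,\qquad\sum_\kappa\kappa r^C_\kappa=\sum_\sigma b^C_\sigma.\tag{6}$$

For all other classes these vectors are zero. When $h=n$, only the class of $G$ has variables, and these are $(a,b,r)$.

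To link consecutive scales, call a function $g$ on an $h$-block *decomposable* if it can be written as

$$g(\sigma,\kappa)=\gamma(\kappa)+\alpha(\sigma)+\beta(\sigma)\kappa.$$

Call it *simple* if this can be done with $\gamma(\kappa)\ge0$ and $\alpha(\sigma)+\beta(\sigma)\kappa\ge0$ throughout the block. Sums of simple functions are simple. The *value* of a decomposable function on a block of class $C$ is

$$\sum_\kappa\gamma(\kappa)r^C_\kappa+\sum_\sigma\big(\alpha(\sigma)a^C_\sigma+\beta(\sigma)b^C_\sigma\big).$$

Under (6), the value does not depend on the representation. For $h=1$ it equals $g(0,0)a_0^C$. For $h\ge2$, any representation of the zero function has $\alpha$ and $\beta$ constant and $\gamma(\kappa)=-\alpha-\beta\kappa$, so its value is zero by the equations in (6). Moreover, a simple function has nonnegative value, because $(a^C_\sigma,b^C_\sigma)$ is a nonnegative combination of $(1,0)$ and $(1,h-1)$.

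Suppose that $g:\mathbb Z^2\to\mathbb R$ has period $\tau_{2h}$ and is decomposable on every $h$-block. Let $\lambda_h(g)$ be the sum of its values, taken over one $h$-block from each class. Let $U_h$ be the space of functions that have period $\tau_h$ and are decomposable on every $h$-block. Then $\lambda_h$ is defined on both $U_h$ and $U_{2h}$, and it is linear in $g$. The system $Q_n$ consists of (6) and

$$\lambda_h(g)=\lambda_{2h}(g)\quad\forall g\in U_{2h},\ h<n.\tag{7}$$

It suffices to impose (7) for the following functions. On one $2h$-block, take the indicator of a row, the indicator of a column, or $\kappa$ times the indicator of a column. Repeat it with period $\tau_{2h}$, and set it to zero elsewhere.

There are $6h$ choices on each block, and at most $3n/h$ families of translates meet $G$. The other families give the equation $0=0$. Each remaining equation has at most three terms on the left and two on the right, with coefficients $1$ or $h$. Thus every scale contributes $O(n)$ to the size of $Q_n$.

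The proof of (5) rests on the following lemma, which is proved in the appendix.

**Lemma 2.** *Fix $(i,j)\in G$, and define*

$$\psi(s,k)=\begin{cases}(k-j)^+,&s<i,\\(j-k)^+,&s\ge i.\end{cases}$$

*There are nonnegative functions $\Phi_h\in U_h$, for $h=1,2,4,\dots,n$, such that $\Phi_h=\psi$ on the $h$-block containing $(i,j)$ and, for $h<n$, the difference $\Phi_{2h}-\Phi_h$ is simple on every $h$-block.*

**Proof of Theorem 3.** The size was computed above. Given $W\ge0$, extend it by zero outside $G$. Assign to each class the sum of the profiles of $W$ on its members, computed in local coordinates. Then (6) holds, and $\lambda_h(g)=\sum_{\omega\in G}W(\omega)g(\omega)$ for every $h$. Hence (7) holds as well.

Now take any solution of $Q_n$ and any $(i,j)\in G$. We have

$$\psi(s,k)=-\min\{k,j\}+k\,\mathbf 1[s<i]+j\,\mathbf 1[s\ge i].\tag{8}$$

Since $\Phi_n=\psi$ on $G$, the slack of (5) equals $\lambda_n(\Phi_n)$. By (7) and Lemma 2,

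$$\lambda_{2h}(\Phi_{2h})=\lambda_h(\Phi_{2h})\ge\lambda_h(\Phi_h)\quad\forall h<n.$$

Therefore $\lambda_n(\Phi_n)\ge\lambda_1(\Phi_1)\ge0$. □

### 3.3. Sorted Thresholds

Let $H_p$ be the set of $(u,\theta,\zeta)\in[0,1]^p\times[0,1]^p\times\mathbb R^p$ such that

$$\theta_1\ge\dots\ge\theta_p,\qquad\zeta_i\ge\sum_{t=1}^p(u_t-\theta_i)^+\quad\forall i\in[p].$$

Ajtai et al. (1983) construct a fixed network of $O(p\log p)$ comparators that sorts every vector in $\mathbb R^p$. Following Goemans (2015), we *relax* a comparator with inputs $u',u''$ and outputs $v',v''$ to

$$v'+v''=u'+u'',\qquad v'\ge u',\qquad v'\ge u''.$$

Any input vector, together with its nonincreasing rearrangement as output, extends to a solution of the relaxed network. Conversely, in any solution, $(u',u'')$ is a convex combination of $(v',v'')$ and $(v'',v')$. The input $u$ of the network is therefore a convex combination of permutations of its output $v$. If $v$ is nonincreasing, it follows that

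$$u(S)\le v_1+\dots+v_{|S|}\quad\forall S\subseteq[p].\tag{9}$$

**Theorem 4.** *$H_p$ has an extended formulation of size $O(p\log2p)$, with integer coefficients of magnitude $O(p)$.*

**Proof.** Let $n$ be the least power of two greater than $p$. Take the bounds on $u$ and $\theta$, the order constraints on $\theta$, the system $Q_n$, a relaxed network with input $u$ and output $v$, and

$$v_i=\sum_{k\ge i}r_k,\qquad\theta_i=\sum_{s\ge i}a_s,\qquad\zeta_i\ge\sum_{s<i}b_s\qquad\forall i\in[p].\tag{10}$$

This system has the stated size. In any solution, $v$ is nonincreasing because $r\ge0$. Fix $i$, and let $S=\{t:u_t>\theta_i\}$ and $j=|S|$. By (9), (10), and (5),

$$u(S)\le\sum_k\min\{k,j\}r_k\le\zeta_i+j\theta_i.$$

Thus $(u,\theta,\zeta)\in H_p$.

Conversely, take a point of $H_p$. Let $W(s,k)$ be the length of the set of $\xi\in[0,1)$ for which exactly $s$ entries of $\theta$ and exactly $k$ entries of $u$ exceed $\xi$. Its profile extends to a solution of $Q_n$. For this profile, $\sum_{k\ge i}r_k$ is the $i$th largest entry of $u$, and $\sum_{s\ge i}a_s=\theta_i$. Also,

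$$\sum_{s<i}b_s=\int_{\theta_i}^1|\{t:u_t>\xi\}|\,d\xi=\sum_t(u_t-\theta_i)^+\le\zeta_i.$$

Hence all constraints can be satisfied. □

The vectors $u$ and $\theta$ need not have the same length. We can pad $u$ with zeros, or repeat the last entries of $\theta$ and $\zeta$.

### 3.4. The Convex Hull

**Proof of Theorem 2(ii).** We partition the pairs $(s,t)$ with $s\le t$ into *pieces*. Each run $I$ gives a triangle $\{(s,t)\in I\times I:s\le t\}$. To cover the other pairs, split the list of runs into an earlier and a later half, with unions $A$ and $N$. Create the rectangle $A\times N$, and recurse on both halves. Each period occurs in at most $1+\lceil\log_2\rho\rceil$ pieces.

For a piece $D$, let $A_D$ and $N_D$ be its sets of first and second coordinates, and let $D_t=\{s:(s,t)\in D\}$. Introduce vectors $x^D$ and $z^D$ supported on $N_D$ and $A_D$, respectively. Along with (1) and (2), impose

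$$x=\sum_Dx^D,\qquad z(L_i)\ge\sum_Dz^D(L_i)\quad\forall i,\tag{11}$$

$$0\le x^D_t\le y(D_t)\quad\forall D,\ t\in N_D,\tag{12}$$

$$z^D(L_i)\ge\sum_{t\in N_D}\big(x^D_t-y(D_t\setminus L_i)\big)^+\quad\forall D,\ i.\tag{13}$$

We claim that this system projects onto $P^\pi$. For each $t$, the sets $D_t$ partition $[t]$. Summing (13) over $D$ and using (11) and the subadditivity of $(\cdot)^+$ therefore gives (4) for $L_i$.

Conversely, given a point of $P^\pi$, take $w$ from Lemma 1 and put

$$x^D_t=\sum_{s\in D_t}w_{st},\qquad z^D_s=\sum_{t:(s,t)\in D}w_{st}.$$

Lemma 1 and (4) give (11). The bounds $0\le w_{st}\le y_s$ give (12). They also show that the $t$th term in (13) is at most $\sum_{s\in D_t\cap L_i}w_{st}$, which gives (13). This proves the claim.

It remains to write (13) compactly. Fix $D$, and list $A_D$ as $s_1,\dots,s_m$ in the order of $\pi$. The nonempty sets $L_i\cap A_D$ are exactly the nonempty initial segments of this list. If $L_i\cap A_D$ is empty, then (13) follows from (12).

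If $D$ is a rectangle, then (13) is equivalent to the threshold inequalities of §3.3 for

$$u=(x^D_t)_{t\in N_D},\qquad\theta_i=\sum_{l>i}y_{s_l},\qquad\zeta_i=\sum_{l\le i}z^D_{s_l}\qquad(i\in[m]).$$

If $D$ is a triangle, then $s_1<\dots<s_m$. Write $Y_i=\sum_{l\le i}y_{s_l}$, and for $i,t\in[m]$ put

$$u_t=1-Y_t+x^D_{s_t},\qquad\theta_i=1-Y_i,\qquad\zeta_i=\sum_{l\le i}\big(z^D_{s_l}+(l-1)y_{s_l}\big).$$

Compare $(u_t-\theta_i)^+$ with the term for period $s_t$ in (13), written for the segment $\{s_1,\dots,s_i\}$. For $t>i$ they are equal. For $t\le i$ the former is larger by $Y_i-Y_t$. Since $\sum_{t\le i}(Y_i-Y_t)=\sum_{l\le i}(l-1)y_{s_l}$, the constraints (13) are again equivalent to the threshold inequalities.

In both cases, (1) and (12) imply that $u$ and $\theta$ have entries in $[0,1]$ and that $\theta$ is nonincreasing. We may therefore replace (13) by the formulation of Theorem 4 with $p_D=\max\{|A_D|,|N_D|\}$. We have $\sum_Dp_D=O(T\log2\rho)$, and (1), (2), (11), and (12) have size $O(\sum_Dp_D)$. The total size is $O(T\log T\,\log2\rho)$. □

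## 4. Lower Bounds on Formulation Size

### 4.1. The Bilinear Model

**Theorem 5.** *If the costs $c_1,\dots,c_T\ge0$ are distinct, every extended formulation of $\operatorname{conv}(F^{\mathrm{BL}})$ has at least $\log_2(T!)$ inequalities. In particular, if $c_1>\dots>c_T\ge0$, the least possible size is $\Theta(T\log T)$.*

**Proof.** For each of the $T!$ choices of $i_t\in[t]$, $t\in\mathcal T$, consider the inequality of Luedtke and Nemhauser (2009, Theorem 3),

$$\mu\ge\sum_tc_{i_t}x_t-\sum_s\sum_{t\ge s}(c_{i_t}-c_s)^+y_s.$$

It holds at the points of $F^{\mathrm{BL}}$ with $y=0$. At a point with $y=e_s$, its slack is

$$\big(\mu-c_sx(\mathcal T)\big)+\sum_{t\ge s}\Big[(c_s-c_{i_t})^+x_t+(c_{i_t}-c_s)^+(1-x_t)\Big].$$

All terms are nonnegative. Each bracket vanishes for some $x_t\in\{0,1\}$, and it vanishes at $x_t=1/2$ if and only if $s=i_t$. Thus the inequality is tight at some point of $F^{\mathrm{BL}}$ with $y=e_s$ and $x_t=1/2$ if and only if $s=i_t$. The $T!$ inequalities therefore define distinct nonempty faces.

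The preimages of these faces are distinct nonempty faces of any extension. A system with $m$ inequalities has at most $2^m$ nonempty faces, so $m\ge\log_2(T!)$. The last statement follows from Theorem 2. □

### 4.2. The Lot-Sizing Inspired Model

Theorem 2 imposes (4) for one chain of sets $L$. Imposing it for all sets is much more expensive.

**Theorem 6.** *Every extended formulation of $\operatorname{conv}(F^{\mathrm{LS}})$ has at least $T(T+1)/2$ inequalities, and there is one with $T^2/2+O(T\log^2T)$ inequalities.*

**Proof.** For $1\le k\le T-s+1$, let *point $(s,k)$* be the point of $F^{\mathrm{LS}}$ with $y=e_s$, $z=ke_s$, and $x$ the incidence vector of the last $k$ periods. For $0\le j<T$ and $L\subseteq\mathcal T$, let *inequality $(j,L)$* be (3) with $S$ the last $j$ periods. Its slack at $(s,k)$ is $(k-j)^+$ if $s\in L$, and $\min\{j,T-s+1\}-\min\{j,k\}$ otherwise. Hence

$$\text{if the slack is positive, then}\quad s\in L\iff k>j.\tag{14}$$

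Call a pair of a point and an inequality *critical* if $s\in L$ and $k=j+1$. There are $2^{T-1}\,T(T+1)/2$ critical pairs, and each has slack $1$.

Take an extended formulation with inequalities $g_1\ge0,\dots,g_m\ge0$, and fix a preimage of each point $(s,k)$. Every inequality $(j,L)$ is valid and is tight at the origin. By linear programming duality, its slack agrees on the extension with a nonnegative combination of $g_1,\dots,g_m$. Fix one such combination for each $(j,L)$.

Let $V_l$ be the set of points whose preimage has $g_l>0$, and let $I_l$ be the set of inequalities with a positive multiplier on $g_l$. A pair has positive slack exactly when it lies in some $V_l\times I_l$.

Fix $l$, and let $A$ be the set of periods $s$ that occur in $V_l$. Suppose that $((s,k),(k-1,L))\in V_l\times I_l$ is critical. By (14), every $(s,k')\in V_l$ has $k'\ge k$. Thus $s$ determines $k$, and hence $j=k-1$. Applying (14) to all points of $V_l$ shows that $j$ determines $L\cap A$. So $V_l\times I_l$ contains at most $|A|\,2^{T-|A|}\le2^{T-1}$ critical pairs. It follows that $m\ge T(T+1)/2$.

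For the upper bound, use the partition of §3.4 with every period as its own run. Every piece is then a rectangle $D=A\times N$. Introduce variables $W^D(s,k)\ge0$ for $s\in A$ and $0\le k\le|N|$, with $\sum_kW^D(s,k)=y_s$. Add a relaxed network with input $(x^D_t)_{t\in N}$ and output $v_i=\sum_s\sum_{k\ge i}W^D(s,k)$. Finally, impose (1), (2), and

$$x=\sum_Dx^D,\qquad z_s\ge\sum_{D:\,s\in A_D}\sum_kkW^D(s,k)\quad\forall s.$$

There are $T(T+1)/2+O(T\log T)$ inequalities $W^D(s,k)\ge0$, and $O(T\log^2T)$ others.

For any $S$ and $L$, inequality (9) with $j=|S\cap N|$ gives

$$x^D(S)\le\sum_{s,k}\min\{k,j\}W^D(s,k)\le\sum_{s\in A\cap L}\sum_kkW^D(s,k)+j\,y(A\setminus L).$$

Summing over $D$ yields (3). By Theorem 1, the projection lies in $\operatorname{conv}(F^{\mathrm{LS}})$.

Conversely, the origin extends to a solution. Take a point of $F^{\mathrm{LS}}$ with $y=e_s$. For each $D$ with $s\in A$, let $x^D$ be the restriction of $x$ to $N$. Let $W^D(s,k)$ be the length of the set of $\xi\in[0,1)$ exceeded by exactly $k$ entries of $x^D$. Set all other $x^D$ and $W^D(\cdot,\cdot)$ to zero. The output of each network is then its sorted input, and $\sum_kkW^D(s,k)=x(N)$ whenever $s\in A$. These sets $N$ partition $\{s,\dots,T\}$, so all constraints can be satisfied. □

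## 5. Separation

Although $\operatorname{conv}(F^{\mathrm{LS}})$ has no subquadratic formulation, we can separate over it in nearly linear time. Luedtke and Nemhauser (2009) report an $O(T^2)$ dynamic program. We accelerate dynamic programming by using concavity. The merging step below resembles the combination of processors in Gonzalez and Sahni (1978).

**Theorem 7.** *Given $(x,y,z)\ge0$, an inequality (3) of minimum slack can be found with $O(T\log T)$ arithmetic operations and comparisons.*

**Proof.** For a fixed $S$, let $k_s=|S\cap\{s,\dots,T\}|$. The slack is minimized by $L=\{s:z_s<k_sy_s\}$, and then equals $\sum_s\min\{z_s,k_sy_s\}-x(S)$. Let $V_t(k)$ be the least contribution of periods $1,\dots,t$ to this expression, given that $S$ has $k$ elements after $t$. Then $V_0=0$, the minimum slack is $V_T(0)$, and

$$K_t(k)=V_{t-1}(k)+\min\{z_t,ky_t\}\quad(0\le k\le T-t+1),$$

$$V_t(k)=\min\{K_t(k),\ K_t(k+1)-x_t\}\quad(0\le k\le T-t).$$

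Suppose that $V_{t-1}$ is concave. Then $K_t$ has nonincreasing differences $d_k=K_t(k)-K_t(k-1)$, for $1\le k\le m=T-t+1$. Let $q=q_t$ be the number of these that are at least $x_t$. The minimum defining $V_t(k)$ is attained by its first term if $k<q$, and by its second term if $k\ge q$.

If $0<q<m$, the differences of $V_t$ are therefore obtained by replacing $d_q,d_{q+1}$ by the single entry $d_q+d_{q+1}-x_t$, which lies between them. If $q=0$ or $q=m$, they are obtained by deleting the first or last entry, respectively. Hence $V_t$ is concave.

Passing from $V_{t-1}$ to $K_t$ adds $y_t$ to an initial segment of the differences and a remainder to at most one more entry. Store the differences in a balanced search tree with subtree sizes and deferred additions. Each period then takes $O(\log T)$ operations. To recover $S$, start with $k=0$. For $t=T,\dots,1$, put $t$ in $S$ and increase $k$ by one whenever $k\ge q_t$. □

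## 6. Concluding Remarks

We have determined the order of the smallest formulation of $\operatorname{conv}(F^{\mathrm{BL}})$ for all strictly decreasing nonnegative costs. We have also determined the leading term of the smallest number of inequalities for $\operatorname{conv}(F^{\mathrm{LS}})$. The second hull is larger to describe because it must be tight for all rankings of the periods at once, whereas a given activity has only one ranking.

For distinct costs in arbitrary order, a factor of $\log T$ remains between Theorems 2 and 5. Our results do not cover unit costs that depend on the operating period as well as the start period. The constants in our formulations are large, and we have not tested them computationally. The networks of Batcher (1968) can replace those of Ajtai et al. at the price of one more logarithmic factor.

## Appendix

**Proof of Lemma 2.** For each $h$, let $R_h=[i-2h,i)\times[j,j+4h)$. On the rows of $R_h$, define the flattened tent

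$$\eta_h(k)=\begin{cases}h,&\lfloor k/h\rfloor=\lfloor j/h\rfloor+2,\\\min\{k-j,\ j+4h-k\},&\text{otherwise.}\end{cases}$$

The rows in the first case include the peak row $j+2h$ and are at distance less than $h$ from it. Hence

$$0\le\eta_h(k)\le\min\{k-j,\ j+4h-k\}\le2h.\tag{15}$$

Call the two $h$-blocks containing $(i-2h,j)$ and $(i,j+4h)$ *deleted*. Let $\varphi_h(s,k)=\eta_h(k)$ at the points of $R_h$ outside the deleted blocks, and let $\varphi_h=0$ elsewhere. Define the locally finite sum

$$\Phi_h(\omega)=\sum_{m\in\mathbb Z}\varphi_h(\omega-m\tau_h).$$

This function is nonnegative and has period $\tau_h$.

We record four properties of $\varphi_h$. Let $B$ be a block of side at most $h$. It lies inside a single $h$-block, so it is either inside or disjoint from each deleted block. Its rows are either all flattened or all on one side of the peak. The definition then gives the following.

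- (P1) If $B$ misses rows $j$ and $j+4h$, then $\varphi_h$ is affine in $k$ on each column of $B$.
- (P2) If $B$ misses columns $i-2h$ and $i$, then $\varphi_h$ is independent of $s$ on $B$.
- (P3) If $B$ contains $(i,j)$, then $\varphi_h=\mathbf 1[s<i]\,(k-j)^+$ on $B$.
- (P4) If $B$ contains $(i-2h,j+4h)$, then $\varphi_h=\mathbf 1[s\ge i-2h]\,(j+4h-k)^+$ on $B$.

For $u,v\in\{0,1,2\}$, let $B_{uv}$ be the $h$-block containing $(i-2hu,\ j+4hv)$. The deleted $h$-blocks are $B_{10}$ and $B_{01}$.

We first show that $\Phi_h\in U_h$ and that $\Phi_h=\psi$ on $B_{00}$. Among the translates of $B_{00}$ by multiples of $\tau_h$, only $B_{00}$ and $B_{11}$ can meet $R_h$. By (P3) and (P4), $\Phi_h=\psi$ on $B_{00}$, and $\psi$ is decomposable by (8). By periodicity, $\Phi_h$ is decomposable on all these translates. On every $h$-block other than $B_{00}$ and $B_{11}$, the function $\varphi_h$ is either zero or covered by (P1) or (P2), and so it is decomposable. Summing over translates shows that $\Phi_h$ is decomposable on the remaining blocks.

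Next, put $\varphi'(\omega)=\varphi_h(\omega-\tau_h)$ and

$$\Delta=\varphi_{2h}-\varphi_h-\varphi'.$$

Then $(\Phi_{2h}-\Phi_h)(\omega)=\sum_m\Delta(\omega-m\tau_{2h})$. It therefore suffices to show that $\Delta$ is simple on every $h$-block.

We begin with $\Delta\ge0$. The functions $\varphi_h$ and $\varphi'$ are supported on $R_h$ and $R_h+\tau_h$, which are disjoint subsets of $R_{2h}$. On one deleted $2h$-block we have $s<i-2h$ and $k<j+2h$. On the other we have $s>i-2h$ and $k>j+6h$. Thus neither meets $R_h$ or $R_h+\tau_h$. On these two rectangles, (15) gives

$$\varphi_h+\varphi'\le\min\{k-j,\ j+8h-k,\ 2h\}\le\eta_{2h}(k)=\varphi_{2h}.$$

Hence $0\le\Delta\le\varphi_{2h}$ everywhere.

A nonnegative function on a block is simple if it is affine in $k$ on each column, or if it is independent of $s$. If an $h$-block misses rows $j$, $j+4h$, and $j+8h$, then (P1) applies to all three terms of $\Delta$. If it misses columns $i$, $i-2h$, and $i-4h$, then (P2) applies to all three. Only the nine blocks $B_{uv}$ remain.

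On $B_{20}$ and $B_{02}$, which lie in the deleted $2h$-blocks, we have $\varphi_{2h}=0$ and so $\Delta=0$.

On $B_{00}$, we have $\varphi'=0$, and $\varphi_{2h}=\varphi_h$ by (P3). On $B_{22}$, we have $\varphi_h=0$, and $\varphi_{2h}=\varphi'$ by (P4). In both cases $\Delta=0$.

On $B_{10}$, $B_{12}$, $B_{01}$, and $B_{21}$, both $\varphi_h$ and $\varphi'$ vanish. Indeed, $B_{10}$ and $B_{01}$ are deleted for $\varphi_h$ and miss $R_h+\tau_h$, while $B_{21}$ and $B_{12}$ are deleted for $\varphi'$ and miss $R_h$. Thus $\Delta=\varphi_{2h}$ on these four blocks. It is simple on $B_{10}$ and $B_{12}$ by (P2), and on $B_{01}$ and $B_{21}$ by (P1), both applied at scale $2h$.

Finally, $B_{11}$ lies in the flattened rows of $R_{2h}$, and $\varphi_{2h}=2h$ on it. Write $i'=i-2h$ and $j'=j+4h$. By (P3) and (P4), on $B_{11}$ we have

$$\begin{aligned}\Delta&=2h-\mathbf 1[s\ge i']\,(j'-k)^+-\mathbf 1[s<i']\,(k-j')^+\\&=\big[h-(k-j')^+\big]+\big[h+\mathbf 1[s\ge i']\,(k-j')\big].\end{aligned}$$

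The first bracket depends only on $k$, and the second is affine in $k$ on each column. Both are nonnegative because $|k-j'|<h$ on $B_{11}$. Hence $\Delta$ is simple there too. □
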